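# Finite-Memory Privacy against a Hypothesis Testing Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A management unit (MU) alters an i.i.d. data sequence online so that an adversary (AD) cannot tell which of two distributions produced it. An MU that is not told the hypothesis can learn it if its memory is unlimited. This paper determines how much memory is needed. Let $\Lambda$ be the largest per-symbol likelihood ratio divided by the smallest. On any finite alphabet, an $m$-state MU that equalizes the two output laws pays $\Theta(\Lambda^{-m/2})$ more distortion than a hypothesis-aware MU. If a metric distortion is averaged over the prior, the excess keeps this order for unequal priors, but drops to $\Theta(\Lambda^{-2m/3})$ for equal priors. For binary data, exact optima are found. A finite queue hides every Bernoulli bias, and it minimizes the distortion for all biases simultaneously. For a smart meter with symmetric binary demands, a deterministic token bucket gives perfect privacy. When the smaller demand probability is at most $1/3$, no policy with as many states uses less renewable energy.

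## I. Introduction

Meters and other small devices report data whose statistics reveal their owners' habits. A privacy mechanism on such a device has little memory, and it is usually not told which habit it is supposed to hide.

Li, Oechtering and Gündüz [1] model this situation by an MU that distorts a data stream and an informed AD that tests between two hypotheses. They compare an MU that knows the hypothesis but has no memory with one that has memory but does not know the hypothesis. In terms of error exponents, the second does at least as well [1, Theorems 3 and 6]. Their policy first learns the hypothesis, from a number of samples that grows with the time horizon. We ask for the rate of exchange between the two resources: *how many memory states replace knowledge of the hypothesis?*

Perfect privacy for a single release is studied in [2], and mechanisms that transport a known input distribution to a common target appear in [3]. Recent work treats perfect privacy for Markov sources [4] and the space needed by differentially private streaming algorithms [5]. To our knowledge, the trade-off between states and distortion in the model of [1] has not been studied.

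The closest result on memory is due to Hellman and Cover [6]; see also the survey [7]. They show that the least error probability of an $m$-state test between equiprobable hypotheses is $1/(1+\Lambda^{(m-1)/2})$. We use both their likelihood-ratio bound and their automaton, but our problem differs from theirs in three ways: i) a test followed by a hypothesis-aware policy is not private, because a wrong decision produces a recognizable output law; ii) the MU need not decide anything, and the exactly optimal policies below never do; iii) privacy constrains the whole output process, which leads to the exponent $2/3$.

Theorem 1 gives the required number of states up to an additive constant, and Theorem 2 extends it to imperfect privacy. Theorem 3 solves the binary problem with unknown bias exactly. Theorem 4 gives the two exponents for prior-averaged distortion, and Theorem 5 treats the smart meter. The privacy of the two binary policies rests on discrete-time variants of known queueing identities: Burke's output theorem [8], [9], and the interchangeability of servers separated by a finite buffer [10], [11]. We prove the variants we need. Our contribution there is their use for privacy and the converses that show optimality.

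We write $X^n=(X_1,\dots,X_n)$ and $X_i^n=(X_i,\dots,X_n)$. The output pmf of a channel $V$ with input pmf $P$ is $VP$, and $\|\cdot\|\in[0,1]$ is total variation distance. Logarithms are natural. Implied constants do not depend on $m$ or on the policy.

## II. System Model

Under hypothesis $h_j$, $j\in\{0,1\}$, the data $X_i$ are i.i.d. with pmf $P_j$. The two pmfs are distinct and have full support on a finite set $\mathcal X$. Put

$$\ell(x)=\frac{P_1(x)}{P_0(x)},\quad \ell_+=\max_x\ell(x),\quad \ell_-=\min_x\ell(x),\quad \Lambda=\frac{\ell_+}{\ell_-},\quad \kappa=\Lambda^{-m/2}.$$

The output alphabet $\mathcal Y$ is finite. The distortion measure $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$ satisfies $\min_y d(x,y)=0$ for every $x$.

An *$m$-state policy* consists of a set of at most $m$ states, a law $\iota$ for the initial state $Z_1$, and a stochastic kernel $K$. In slot $i$ the MU draws

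$$(Y_i,Z_{i+1})\sim K(\cdot,\cdot\mid X_i,Z_i)$$

and releases $Y_i$. Neither $\iota$ nor $K$ depends on the hypothesis or on $i$. Thus, as in [6], fresh randomness is free and a clock counts as memory. The AD knows the policy and has unlimited memory.

Under $h_j$ the states form a finite Markov chain. The averages of the laws of $Z_1,\dots,Z_n$ therefore converge to a stationary law $\mu_j$. Let $\mathbb P_j$ and $\mathbb E_j$ refer to the *steady state*, in which $Z_1\sim\mu_j$ is independent of the data. The long-run expected distortion per slot is $D_j=\mathbb E_j\,d(X_1,Y_1)$.

A policy is *$\tau$-private* if

$$\|\mathbb P_0(Y^n\in\cdot)-\mathbb P_1(Y^n\in\cdot)\|\le\tau\quad\text{for all }n. \tag{1}$$

The type I and type II error probabilities of every test then sum to at least $1-\tau$. A $0$-private policy is called *private*. We add the words *from the first slot* if (1) holds for the process started from $\iota$. This implies (1) by averaging over time shifts, so every converse below applies to both notions.

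As in [1], distortion is constrained under each hypothesis. Define

$$s_m=\inf\{\max(D_0,D_1):\ \text{private }m\text{-state policies}\}.$$

Let $d_j(V)=\sum_{x,y}P_j(x)V(y|x)d(x,y)$. The hypothesis-aware benchmark is the linear program

$$s^*=\min\{\max(d_0(V_0),d_1(V_1)):\ V_0P_0=V_1P_1\}. \tag{2}$$

It is the budget at which the single-letter exponents $\phi(s,s)$ and $\nu(s,s)$ of [1] reach zero. Memory does not help a hypothesis-aware MU to equalize the output laws more cheaply, since its time-averaged channels are feasible in (2). We assume $s^*>0$.

## III. Finite-Memory Data Management under a Distortion Constraint for Each Hypothesis

We begin with the likelihood-ratio bound of [6], in a form that covers reducible chains. The use of spanning trees follows Leighton and Rivest [12].

**Lemma 1.** *For every $m$-state policy, $\mu_0$ and $\mu_1$ have the same support. Taking minima over this support, let*

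$$\omega_j=\min_z\frac{\mu_{1-j}(z)}{\mu_j(z)}\le1,\qquad a=\omega_0\ell_-<1,\qquad b=\frac{\omega_1}{\ell_+}<1.$$

*Then $ab\ge\Lambda^{-m}$. Moreover,*

$$\mathbb P_1(x^n,y^n)\ge\omega_0\,\mathbb P_0(x^n,y^n)\prod_{i=1}^n\ell(x_i), \tag{3}$$

*and every nonnegative function $F$ of $(X_1,Y_1)$ satisfies*

$$\mathbb E_1F\ge a\,\mathbb E_0F,\qquad \mathbb E_0F\ge b\,\mathbb E_1F. \tag{4}$$

*Proof.* Delete the unreachable states, which are the same under both hypotheses. Let $T_j$ be the transition matrix under $h_j$. Modify the chain so that it restarts from $\iota$ with probability $\eta\in(0,1)$ in each slot. The new chain is irreducible, and its stationary law $\mu_{j,\eta}=\eta\sum_{i\ge0}(1-\eta)^i\iota T_j^i$ tends to $\mu_j$ as $\eta\to0$. Each of its transition probabilities under $h_1$ lies between $\ell_-$ and $\ell_+$ times the corresponding one under $h_0$.

The Markov chain tree theorem [12] states that the stationary probability of $z$ is proportional to a sum, over spanning trees directed toward $z$, of the products of transition probabilities along their edges. Each tree has at most $m-1$ edges. Hence

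$$\mu_{1,\eta}(z)\mu_{0,\eta}(z')\le\Lambda^{m-1}\mu_{0,\eta}(z)\mu_{1,\eta}(z')\quad\text{for all }z,z'.$$

Letting $\eta\to0$ gives equal supports and $\omega_0\omega_1\ge\Lambda^{1-m}$, that is, $ab\ge\Lambda^{-m}$.

Finally, $\mathbb P_j(Z_1=z,x^n,y^n)$ equals $\mu_j(z)\prod_iP_j(x_i)$ times a factor that does not depend on $j$. This gives (3) and (4). ∎

The next lemma supplies the policies. The MU makes a decision $\hat H\in\{0,1\}$ that is wrong with probability $\epsilon_j$ under $h_j$. It then draws a channel from a pmf $w_{\hat H}$ and uses it forever. A few extra states imitate the outputs that follow wrong decisions.

**Lemma 2.** *Let $k\ge2$, and let $\epsilon_0,\epsilon_1\in(0,1)$ satisfy*

$$(1-\epsilon_0)(1-\epsilon_1)=\Lambda^{k-1}\epsilon_0\epsilon_1. \tag{5}$$

*Let $w_0,w_1$ be pmfs on a finite set $\mathcal V$ of channels, and put $\bar w_j=(1-\epsilon_j)w_j+\epsilon_jw_{1-j}$. Let $\xi_j$ be the law of $VP_j$ when $V\sim\bar w_j$, viewed as a pmf on $\mathcal B=\{VP_j:V\in\mathcal V,\ j=0,1\}$. Put $v=\|\xi_0-\xi_1\|$. For every $\delta>0$ there is a private policy with $k+|\mathcal V|+|\mathcal B|$ states such that*

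$$D_j\le\sum_V\bar w_j(V)d_j(V)+\frac{v\,d_{\max}}{1-\epsilon_0-\epsilon_1+v}+\delta,\qquad j=0,1.$$

*This policy is also $\delta$-private from the first slot.*

The proof is in Appendix A.

**Theorem 1.** *There is a constant $\lambda\in(0,1/2]$, depending only on $P_0,P_1,d$, such that*

$$s_m\ge s^*\min\left\{\frac{1+\kappa}{1-\kappa},\ \frac1{1-\lambda}\right\}\qquad(m\ge1), \tag{6}$$

$$s_m\le s^*+2d_{\max}\Lambda^3\kappa\qquad(m\ge7). \tag{7}$$

*If $\mathcal Y=\mathcal X$ and $d$ is a metric, one can take $\lambda=1/2$. In that case $s^*=W/2$, where $W$ is the optimal transport cost between $P_0$ and $P_1$.*

*Proof.* Linear programming duality for (2) gives $\lambda_0,\lambda_1\ge0$ with sum one, and $f:\mathcal Y\to\mathbb R$, such that the functions

$$g_0(x)=\min_y[\lambda_0d(x,y)-f(y)],\qquad g_1(x)=\min_y[\lambda_1d(x,y)+f(y)]$$

satisfy $s^*=\mathbb E_0g_0(X_1)+\mathbb E_1g_1(X_1)$. If $\lambda_0=0$, then $g_0=-\max f$ and $g_1\le\max f$, contradicting $s^*>0$. Likewise $\lambda_1>0$. Put $\lambda=\min(\lambda_0,\lambda_1)$ and

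$$r_0=\lambda_0d-f-g_0\ge0,\qquad r_1=\lambda_1d+f-g_1\ge0.$$

Since $g_0(x)+g_1(x)\le\min_yd(x,y)=0$, we have $r_0+r_1\ge d$.

Consider a private policy, and put $R_j=\mathbb E_jr_j(X_1,Y_1)$ and $s=\max(D_0,D_1)$. Privacy cancels the terms in $f$, so

$$\lambda_0D_0+\lambda_1D_1=s^*+R_0+R_1. \tag{8}$$

From $d\le r_0+r_1$ and (4),

$$aD_0\le aR_0+R_1,\qquad bD_1\le R_0+bR_1. \tag{9}$$

Multiply these by $1-b$ and $1-a$, respectively, and add. The result is $R_0+R_1\ge u_0D_0+u_1D_1$, where

$$u_0=\frac{a(1-b)}{1-ab},\qquad u_1=\frac{b(1-a)}{1-ab},\qquad u_0+u_1\ge\frac{2\sqrt{ab}}{1+\sqrt{ab}}\ge\frac{2\kappa}{1+\kappa}.$$

Thus $s^*\le(\lambda_0-u_0)D_0+(\lambda_1-u_1)D_1$. If both coefficients are nonnegative, the right side is at most $s(1-\kappa)/(1+\kappa)$. Otherwise it is at most $(1-\lambda)s$. This proves (6).

For (7), let $(V_0,V_1)$ solve (2). Apply Lemma 2 with $k=m-5$, $\epsilon_0=\epsilon_1=\epsilon$, and $w_j$ concentrated on $V_j$. Then $|\mathcal V|\le2$, $|\mathcal B|\le3$ and $v\le\epsilon$, while (5) gives $\epsilon/(1-\epsilon)=\Lambda^3\kappa$. Therefore

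$$D_j\le d_j(V_j)+2d_{\max}\Lambda^3\kappa+\delta, \tag{10}$$

and we let $\delta\to0$.

Suppose now that $d$ is a metric. An optimal coupling gives channels $G_j$ with $G_jP_j=P_{1-j}$ and $d_j(G_j)=W$. With $I$ the identity channel, $V_j=(I+G_j)/2$ is feasible in (2) and has value $W/2$. By Kantorovich duality, some $1$-Lipschitz $\varphi$ has $\mathbb E_1\varphi(X_1)-\mathbb E_0\varphi(X_1)=W$. The choice $\lambda_0=\lambda_1=1/2$, $f=\varphi/2$ gives $g_1=-g_0=\varphi/2$, and its dual value is also $W/2$. ∎

**Corollary 1.** *We have $s_m-s^*=\Theta(\Lambda^{-m/2})$. As $\varepsilon\to0$, the least number of states that permits privacy at distortion $s^*+\varepsilon$ is*

$$\frac{2\log(1/\varepsilon)}{\log\Lambda}+O(1).$$

**Remark 1.** The leading term does not depend on the distortion measure. It depends on the two sources only through their extreme likelihood ratios.

### A. Imperfect Privacy

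Tolerating some leakage lowers the limiting distortion but leaves the memory law unchanged. Define $s_m(\tau)$ in the same way as $s_m$, using $\tau$-private policies.

**Theorem 2.** *For $0\le\tau<1$ and $m\ge8$,*

$$\lambda(1-\tau)s^*\kappa\le s_m(\tau)-(1-\tau)s^*\le2d_{\max}\Lambda^{7/2}\kappa.$$

*Proof.* For the upper bound, start with probability $\tau$ in an absorbing state that releases zero-distortion symbols. Otherwise run an $(m-1)$-state policy from (7).

For the lower bound, fix $n$. By (1), the two laws of $Y^n$ dominate a common measure of mass $1-\tau$. Let $\psi_j(Y^n)\in[0,1]$ be its density under $\mathbb P_j$. Put $\tilde r_j=\min(r_j,\lambda_jd)$. In each slot,

$$\lambda_jd=\psi_j\big(g_j+(-1)^jf+r_j\big)+(1-\psi_j)\lambda_jd\ \ge\ \psi_j\big(g_j+(-1)^jf\big)+\tilde r_j.$$

Average over the $n$ slots, apply $\mathbb E_j$, and sum over $j$. The terms in $f$ cancel. The law of large numbers for $g_j(X_i)$ then gives, as $n\to\infty$,

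$$\lambda_0D_0+\lambda_1D_1\ge(1-\tau)s^*+\mathbb E_0\tilde r_0+\mathbb E_1\tilde r_1.$$

Let $s=\max_jD_j$ and $s'=\min_jD_j$. The left side is at most $s-\lambda(s-s')$. Since $\tilde r_0+\tilde r_1\ge\lambda d$, Lemma 1 bounds the sum of the last two terms below by $\lambda\max(aD_0,bD_1)\ge\lambda\kappa s'$. Hence $s-(1-\tau)s^*\ge\lambda\kappa s$, which implies the claim. ∎

### B. The Queue Policy for Binary Data

Let $\mathcal X=\mathcal Y=\{0,1\}$, with Hamming distortion, and fix $\theta\in(0,1)$. The *queue policy* keeps a counter $Z\in\{0,\dots,m-1\}$. In each slot it forms $U=Z+X$, draws independent Bernoulli$(\theta)$ bits $B$ and $C$, and sets

$$Y=\begin{cases}X,&0<U<m,\\ C,&U\in\{0,m\},\end{cases}\qquad Z'=\min\{\max\{U-B,0\},m-1\}.$$

The policy does not use the source distribution. For $q\in(0,1)$, define

$$t=\frac{q(1-\theta)}{(1-q)\theta},\qquad J_m(q)=(q-\theta)\frac{t^m+1}{t^m-1},$$

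with the limiting value $J_m(\theta)=2\theta(1-\theta)/m$.

**Theorem 3.** *For every Bernoulli$(q)$ input, the steady-state output of the queue policy is i.i.d. Bernoulli$(\theta)$, and the distortion is $J_m(q)$. Conversely, if an $m$-state policy has steady-state output mean $\theta$ for all $q\in(0,1)$, then its distortion is at least $J_m(q)$ for every $q$.*

*Proof.* Suppose that $Z$ has law $\mu(z)=ct^z$, and put $c'=c(1-q)/(1-\theta)$. Then

$$\Pr(U=u,X=0)=c't^u(1-\theta)\quad(0\le u<m),$$
$$\Pr(U=u,X=1)=c't^u\theta\quad(0<u\le m).$$

Given any value of $U$, the output is therefore Bernoulli$(\theta)$. So $Y$ is independent of $(U,B)$, and hence of $Z'$. For every $z$, including the two endpoints,

$$\Pr(Z'=z)=c't^z(1-\theta)+c't^{z+1}\theta=ct^z.$$

The chain is irreducible, so $\mu$ is its steady-state law. By induction the outputs are i.i.d.

For any policy, let $F_q$ and $G_q$ be the steady-state probabilities of $(X,Y)=(1,0)$ and $(X,Y)=(0,1)$. Output mean $\theta$ means that $F_q-G_q=q-\theta$. For the queue, $F_q=c't^m\theta(1-\theta)$ and $G_q=c'\theta(1-\theta)$. Thus $F_q=t^mG_q$, which gives $F_q+G_q=J_m(q)$.

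For the converse, let $q>\theta$. Apply Lemma 1 with $P_0=$ Bernoulli$(\theta)$ and $P_1=$ Bernoulli$(q)$, so that $\Lambda=t$. Since $F_\theta=G_\theta$,

$$G_q\ge aG_\theta=aF_\theta\ge abF_q\ge t^{-m}F_q.$$

Together with $F_q-G_q=q-\theta$, this gives $F_q+G_q\ge J_m(q)$. Exchanging the two symbols handles $q<\theta$. Finally, $F_\theta+G_\theta\ge b(F_q+G_q)\ge t^{-m}J_m(q)$ for $q>\theta$, and we let $q\downarrow\theta$. ∎

**Corollary 2.** *Let $P_0(1)=q<1/2$, $P_1(1)=1-q$ and $\rho=q/(1-q)$. If $\rho^m\le1/3$, then*

$$s_m=\Big(\frac12-q\Big)\frac{1+\rho^m}{1-\rho^m}.$$

*Proof.* Here $\kappa=\rho^m$ and $s^*=1/2-q$. The queue with $\theta=1/2$ attains (6) with $\lambda=1/2$. ∎

In particular, the factor $(1+\kappa)/(1-\kappa)$ in (6) cannot be improved.

**Remark 2.** The queue can leak before its counter reaches steady state. With one more bit of memory, the MU can first run the counter while releasing only $C$, for a geometric time with a large mean. For any given pair of biases and any $\delta>0$, this makes the policy $\delta$-private from the first slot.

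## IV. Finite-Memory Data Management under a Bayesian Distortion Constraint

In this section $\mathcal Y=\mathcal X$, $d$ is a metric, and the hypotheses have priors $0<p_0\le p_1$. Define

$$\bar s_m=\inf\{p_0D_0+p_1D_1:\ \text{private }m\text{-state policies}\}.$$

The hypothesis-aware optimum is $p_0W$. Indeed, equal output laws force $D_0+D_1\ge W$, and the channels $(G_0,I)$ attain $p_0W$.

The MU may now try to leave the data almost untouched under one hypothesis. The single-slot argument of Section III then bounds the excess only by a multiple of $\Lambda^{-m}$. The next lemma uses the privacy of long blocks to limit this option. Its proof is in Appendix B.

**Lemma 3.** *There is a constant $c>0$, depending only on $P_0$ and $P_1$, such that every private finite-state policy satisfies $\mathbb P_j(Y_1\ne X_1)\ge c\,\omega_j$ for $j=0,1$.*

**Theorem 4.** *As $m\to\infty$,*

$$\bar s_m-p_0W=\begin{cases}\Theta(\Lambda^{-m/2}),&p_0<p_1,\\ \Theta(\Lambda^{-2m/3}),&p_0=p_1.\end{cases}$$

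*Proof.* Use the dual solution with $\lambda_0=\lambda_1=1/2$, and let $R=R_0+R_1$. By (8), $D_0+D_1=W+2R$. The excess distortion is therefore

$$E=p_0D_0+p_1D_1-p_0W=2p_0R+(p_1-p_0)D_1.$$

By (9) and Lemma 3, there is a constant $c'>0$ such that

$$R\ge aD_0,\qquad R\ge bD_1,\qquad D_0\ge c'a,\qquad D_1\ge c'b.$$

*Unequal priors.* With $c''=\min(2p_0,p_1-p_0)$, we have $E\ge c''(aD_0+D_1)$. Thus $E\ge c''aW$ and $E\ge c''c'b$. Multiplying these and using $ab\ge\Lambda^{-m}$ gives the lower bound. The upper bound is (10) with $(V_0,V_1)=(G_0,I)$; the derivation of (10) used only $V_0P_0=V_1P_1$.

*Equal priors.* Now $E=R$. By symmetry, assume $D_0\ge W/2$. Then $E\ge aW/2$ and $E\ge c'b^2$, so

$$E^3\ge\tfrac14c'W^2(ab)^2\ge\tfrac14c'W^2\Lambda^{-2m}.$$

For the upper bound, take $k=m-7$. Choose $t\in(0,1)$ so that $\epsilon_0=t^2$ and $\epsilon_1=t$ satisfy (5). Then $t\le\Lambda^{-(k-1)/3}$. Let $w_1$ be concentrated on $G_1$, and let $w_0$ give mass $t$ to $G_0$ and mass $1-t$ to $I$. There are at most three channels, and $\mathcal B=\{P_0,P_1,G_0P_1,G_1P_0\}$.

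Both $\xi_0$ and $\xi_1$ are within $t^2$ of the pmf that gives mass $1-t$ to $P_0$ and mass $t$ to $P_1$. Hence $v\le2t^2$, and Lemma 2 with $\delta=t^2$ gives

$$D_0\le tW+O(t^2),\qquad D_1\le(1-t)W+O(t^2).$$

Their average is $W/2+O(\Lambda^{-2m/3})$. ∎

**Remark 3.** For equal priors, both distortion constraints have the same hypothesis-aware optimum $W/2$. Approaching it under the Bayesian constraint takes asymptotically three quarters as many states. One of the two decision errors can be compensated at no first-order cost, so the best internal test has errors $t$ and $t^2$.

## V. Application to Smart Meter Privacy

### A. Binary Demand Model

In the smart meter model of [1], $X_i$ is the demand and $Y_i\le X_i$ is the energy drawn from the grid. A renewable source supplies $X_i-Y_i$, so the distortion is the rate of renewable energy used. The policies above are unavailable, because they sometimes release more than the demand.

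We take $\mathcal X=\{0,1\}$, $P_0(1)=q<1/2$ and $P_1(1)=1-q$. Rounding readings up preserves privacy and saves renewable energy, so we take $\mathcal Y=\mathcal X$, as in [1, Theorem 7]. Put

$$\rho=\frac q{1-q},\qquad \Delta=1-2q,\qquad E_m=\frac{\Delta\rho^m}{1-\rho^m}.$$

Privacy forces $D_1=D_0+\Delta$. A hypothesis-aware MU needs exactly the rate $\Delta$, since it can thin the demands under $h_1$ alone. Let $s_m^{\mathrm E}$ denote $s_m$ under the additional constraint $Y_i\le X_i$.

### B. The Token Bucket Policy

The *token bucket* holds between $0$ and $m-1$ tokens and starts empty. A slot with $X=0$ adds a token, which is discarded if the bucket is full. A slot with $X=1$ spends a token and releases $Y=1$. If no token is available, the demand is *diverted* to the renewable source and $Y=0$. Tokens are only a count in memory and store no energy.

**Theorem 5.** *The token bucket is private from the first slot, and*

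$$\min\Big\{1,\frac1{2\rho}\Big\}E_m\le s_m^{\mathrm E}-\Delta\le E_m.$$

*In particular, if $q\le1/3$, the token bucket is optimal for every $m$, and*

$$s_m^{\mathrm E}=\frac{1-2q}{1-\rho^m}.$$

*Proof.* *Privacy.* Let $\alpha=\Pr(X=1)$, $\beta=1-\alpha$ and $N=m-1$. Let $M_y(z,z')$ be the probability of releasing $y$ and moving from $z$ to $z'$. On unit row vectors,

$$\mathbf e_zM_1=\alpha\mathbf 1\{z>0\}\mathbf e_{z-1},\qquad \mathbf e_zM_0=\beta\mathbf e_{\min(z+1,N)}+\alpha\mathbf 1\{z=0\}\mathbf e_0.$$

Put $\mathbf v_z=\sum_{i=0}^z\alpha^{z-i}\beta^i\mathbf e_i$ and $\mathbf v_{-1}=0$. Substitution gives

$$\mathbf v_zM_1=\alpha\beta\,\mathbf v_{z-1}\quad(z\le N),\qquad \mathbf v_zM_0=\mathbf v_{z+1}\quad(z<N),$$
$$\mathbf v_NM_0=\alpha\mathbf v_N+\beta^{N+1}\mathbf e_N=(\alpha+\beta)\mathbf v_N-\alpha\beta\,\mathbf v_{N-1}.$$

In the basis $(\mathbf v_z)$, all coefficients are symmetric in $\alpha$ and $\beta$. So is the sum of the entries of each $\mathbf v_z$. The probability of $y^n$ is the sum of the entries of $\mathbf v_0M_{y_1}\cdots M_{y_n}$. It is therefore unchanged when $\alpha$ and $\beta$ are exchanged, that is, when the hypothesis changes.

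*Energy.* Under $h_0$ the stationary law is proportional to $\rho^{-z}$. Thus $D_0=q\mu_0(0)=E_m$.

*Converse.* Consider any private $m$-state policy with $Y_i\le X_i$. We must bound $D_0$ from below. Here $\ell(0)=\rho$, $\ell(1)=1/\rho$ and $\Lambda=\rho^{-2}$.

Suppose first that $\omega_0\le\rho^{m-1}$. Then $a\le\rho^m$, so $b\ge\rho^m$. By (4), $D_0\ge\rho^m(D_0+\Delta)$, that is, $D_0\ge E_m$.

Suppose next that $\omega_0>\rho^{m-1}$, which requires $m\ge2$. Let $S(\cdot)$ be the number of ones in a word minus its number of zeros. Every input that can produce $y^n$ has $S(x^n)\ge S(y^n)$. Privacy and (3) give

$$\mathbb P_0(y^n)=\mathbb P_1(y^n)\ge\omega_0\rho^{-S(y^n)}\mathbb P_0(y^n).$$

Hence, almost surely, the output has $S\le m-2$ on every interval.

Run a reference bucket of capacity $m-2$, initially full, on the same demands. Delete the slots in which it discards a token. The remaining slots form stretches, each beginning with a full bucket. Suppose that a stretch contains $i\ge1$ diversions of the reference bucket. From its beginning to its last diversion, the input has $S=m-2+i$. Each diversion by the given policy lowers $S$ by two, so that policy diverts at least $i/2$ times in the stretch.

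The reference bucket has $m-1$ states, so its diversion rate under $h_0$ is $E_{m-1}$. Therefore $D_0\ge E_{m-1}/2\ge E_m/(2\rho)$. ∎

### C. Numerical Example

One of the examples in [1] has demands in $\{0,2\}$, with probabilities $0.2$ and $0.8$ of zero demand. After scaling by two, Theorem 5 gives the exact renewable rate needed for privacy.

| Number of states | 1 | 2 | 3 | 4 | Hypothesis known |
|---|---|---|---|---|---|
| Least renewable rate | 1.600 | 1.280 | 1.219 | 1.205 | 1.200 |

With two bits of memory and no randomness, the MU comes within $0.4\%$ of the hypothesis-aware optimum.

## VI. Conclusions

Knowledge of the hypothesis can be replaced, at excess distortion $\varepsilon$, by $2\log(1/\varepsilon)/\log\Lambda+O(1)$ states, and no fewer suffice. For a metric distortion averaged over equal priors, the factor $2$ becomes $3/2$. For binary data, a queue and a token bucket give exact optima in the settings of Theorems 3 and 5.

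Three points remain open. For general alphabets we have not determined the constant in front of $\Lambda^{-m/2}$. Our general policies have arbitrarily small start-up leakage, and we do not know whether it can be made exactly zero with the same exponent. Finally, the smart meter result covers only symmetric binary demands.

## Appendix

### A. Proof of Lemma 2

The policy has two phases.

*Learning phase.* We use the automaton of [6] on the states $1,\dots,k$, started in state $1$. Let $x_+$ and $x_-$ attain $\ell_+$ and $\ell_-$. From state $i<k$, the automaton moves up with probability $\nu_i$ on seeing $x_+$. From state $i>1$, it moves down with probability $\nu_i$ on seeing $x_-$. Otherwise it stays. Take $\nu_1=\zeta$, $\nu_k=c\zeta$, and all other $\nu_i=1$, where $c>0$ and $\zeta$ is small.

This chain is irreducible and aperiodic. With $t_j=P_j(x_+)/P_j(x_-)$, its stationary law under $h_j$ is proportional to $t_j^{i-1}/\nu_i$. As $\zeta\to0$, the mass of state $k$ tends to $t_j^{k-1}/(c+t_j^{k-1})$. Since $t_1/t_0=\Lambda$, condition (5) lets us choose $c$ so that these limits are $\epsilon_0$ for $j=0$ and $1-\epsilon_1$ for $j=1$.

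During this phase the MU releases a fixed symbol. In each slot, with probability $\eta$ and independently of the data, it ends the phase instead of updating the automaton. It then decides $\hat H=1$ if the state is $k$, and $\hat H=0$ otherwise. Taking first $\zeta$ and then $\eta$ small brings the error probabilities arbitrarily close to $\epsilon_0,\epsilon_1$.

By (5), $g=1-\epsilon_0-\epsilon_1>0$, so the claimed distortion bound is continuous at $(\epsilon_0,\epsilon_1)$. From now on, let $\epsilon_j,\bar w_j,\xi_j,v,g$ denote the values for the actual error probabilities. It suffices to prove the bound for these values, without the term $\delta$.

*Privacy-preserving phase.* There is one absorbing state for each $V\in\mathcal V$, which applies $V$ to every symbol. There is also one absorbing *decoy* state for each $Q\in\mathcal B$, which ignores the data and releases i.i.d. symbols with pmf $Q$. The transition that ends the learning phase selects among these states as follows.

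- With probability $g/(g+v)$, it selects a channel according to $w_{\hat H}$.
- With probability $v/(g+v)$, it selects a decoy. The decoy is drawn from $(\xi_1-\xi_0)^+/v$ if $\hat H=0$, and from $(\xi_0-\xi_1)^+/v$ if $\hat H=1$.

After absorption, the output is conditionally i.i.d. given a random pmf $Q\in\mathcal B$. The law of $Q$ under $h_0$ minus its law under $h_1$ equals

$$\frac g{g+v}(\xi_0-\xi_1)+\frac{1-\epsilon_0-\epsilon_1}{g+v}\Big[(\xi_1-\xi_0)^+-(\xi_0-\xi_1)^+\Big]=0.$$

The learning states are transient, so the policy is private. Decoys cost at most $d_{\max}$ per slot and are used with probability $v/(g+v)$. This gives the distortion bound.

Finally, let $T$ be the duration of the learning phase. Given $(T,Q)$, the law of the entire output does not depend on the hypothesis. Neither does the marginal law of $T$, nor that of $Q$. Given $T=i$, the decision is read from the automaton after $i-1$ steps. The automaton converges to stationarity, and $T\to\infty$ in probability as $\eta\to0$. So, for small $\eta$, the law of $(T,\hat H)$ is within $\delta/2$ of the product of its marginals under each hypothesis. The same then holds for $(T,Q)$. The two output laws from the first slot are therefore within $\delta$ of each other. ∎

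### B. Proof of Lemma 3

By symmetry it suffices to treat $j=0$. Put $\delta=\mathbb P_0(Y_1\ne X_1)$ and $u=\log\ell_+>0$. For a word $w$, let $\sigma(w)=\sum_i\log\ell(w_i)$. We bound, from both sides, how often the output contains a word that strongly favors $h_1$. The idea of scanning for such words is that of Page's cumulative sum test [13].

Fix $h>0$. Let $\mathcal W$ consist of the words $w$ such that

- every nonempty suffix of $w$ has $\sigma\ge u$;
- $\sigma(w)\ge h+u$, while every proper suffix has $\sigma<h+u$.

No word of $\mathcal W$ is a proper suffix of another, and $\sigma(w)<h+2u$ on $\mathcal W$. Define

$$A=\sum_{w\in\mathcal W}\mathbb P_0(Y^{|w|}=w).$$

*Lower bound on $A$.* The random walk $\sigma(X^n)$ has positive drift under $h_1$ and negative drift under $h_0$. Its first step equals $u$ with positive probability. Hence the constants

$$c_1=\mathbb P_1(\sigma(X^n)\ge u\ \ \forall n\ge1),\qquad c_0=\mathbb P_0(\sigma(X^n)\le0\ \ \forall n\ge1)$$

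are positive. Reading words from right to left gives $\sum_{w\in\mathcal W}\mathbb P_1(X^{|w|}=w)\ge c_1$. Consequently $\sum_{w\in\mathcal W}\mathbb P_0(X^{|w|}=w)\ge c_1e^{-h-2u}$.

Extend $\mathbb P_0$ to a two-sided stationary process. Call an interval $[i,n]$ *special* if $X_i^n\in\mathcal W$ and $\sigma(X_{n+1}^{n'})\le0$ for all $n'>n$. A special interval ends at a given slot with probability at least $c_2e^{-h}$, where $c_2=c_0c_1e^{-2u}$.

Distinct special intervals are disjoint. Indeed, they have distinct right ends $n<n'$. If they overlapped, $\sigma(X_{n+1}^{n'})$ would be both at least $u$ and at most $0$. By stationarity, the probability that a special interval ends at slot $0$ and contains a changed symbol is thus at most

$$\sum_{n\ge0}\mathbb P_0\big(Y_0\ne X_0,\ \text{slot }0\text{ lies in a special interval ending at }n\big)\le\delta.$$

It follows that $\sum_{w\in\mathcal W}\mathbb P_0(X^{|w|}=Y^{|w|}=w)\ge c_2e^{-h}-\delta$. By privacy and (3),

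$$A=\sum_{w\in\mathcal W}\mathbb P_1(Y^{|w|}=w)\ge\omega_0(c_2-\delta e^h). \tag{11}$$

*Upper bound on $A$.* Let

$$\Phi(y^n)=\max_{\mathcal I}\sum_{[i,i']\in\mathcal I}\big(\sigma(y_i^{i'})-h\big),$$

where $\mathcal I$ ranges over the possibly empty families of disjoint intervals in $[1,n]$. This functional is known as the upward truncated variation of the walk. Changing one symbol changes it by at most $\log\Lambda$.

Under $h_0$, $e^{\sigma(X_i^{i'})}$ is a nonnegative martingale in $i'$ with mean one. Ville's inequality gives $\mathbb P_0(\sup_{i'}\sigma(X_i^{i'})\ge h+x)\le e^{-h-x}$ for $x\ge0$. Integrating over $x$ and summing over left ends yields $\mathbb E_0\Phi(X^n)\le ne^{-h}$. Hence

$$\mathbb E_0\Phi(Y^n)\le n(e^{-h}+\delta\log\Lambda).$$

On the other hand, $\Phi(y^n)\ge\Phi(y^{n-1})$ always, and the increase is at least $u$ whenever $y^n$ ends with a word $w\in\mathcal W$. To see this, take an optimal family for $y^{n-1}$. If its last interval ends inside this occurrence of $w$, extend that interval to $n$. Otherwise add the occurrence as a new interval. Either step gains at least $u$. The probability that $Y^n$ ends with a word of $\mathcal W$ tends to $A$. Therefore

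$$uA\le e^{-h}+\delta\log\Lambda. \tag{12}$$

*Conclusion.* Privacy and $P_0\ne P_1$ imply $\delta>0$. If $\delta\ge c_2/2$, then $\delta\ge c_2\omega_0/2$. Otherwise choose $h>0$ with $e^{-h}=2\delta/c_2$. Then (11) and (12) give

$$\tfrac12uc_2\,\omega_0\le\delta\Big(\frac2{c_2}+\log\Lambda\Big).$$

In both cases $\delta\ge c\,\omega_0$, with $c$ depending only on $P_0$ and $P_1$. ∎
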